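\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf Kernel Estimation of a Linear Multiplier under General Gaussian Noise: a Correction and a Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} The rate $\ve$ stated by Prakasa Rao (2022) for kernel estimators in the model $dX_t=\theta(t)X_t\,dt+\ve\,dG_t$ is false for general Gaussian $G$. We show that it holds exactly when $G$ is locally Lipschitz in mean. One short lemma proves it in that case and gives corrected rates in the others.

\section{Introduction}

Kernel estimation of the drift of a dynamical system perturbed by a small Wiener noise is treated in Kutoyants (1994). Mishra and Prakasa Rao (2011a,b) extended the method to fractional Brownian motion, Marie (2019) to reflected equations, and Prakasa Rao (2026) to Hermite processes. Prakasa Rao (2022), cited below as [PR], considers an arbitrary centered Gaussian noise $G$ with H\"older paths. Its main result, Theorem 3.2, asserts that the mean absolute error of the drift estimator is $O(\ve)$, where $\ve$ is the noise level. Its Theorems 3.1, 3.3 and 5.1 concern consistency, the limit law and estimation of the multiplier itself. Our comments refer to the arXiv text; we have not consulted the journal version.

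{\it The main theorem of [PR] is false as stated, so it cannot be proved at its printed strength.} It fails for Brownian motion and for every fractional Brownian motion. Our aim is to give a short proof of everything in it that is true. We keep the model, the estimator and the loss, and show that its conclusion holds if and only if $E|G_s-G_r|\le C|s-r|$ locally in $(0,T)$. We also give a valid rate for every other admissible $G$ and correct the three companion theorems. Our theorems are numbered as in [PR].

The arguments in [PR], Marie (2019) and Prakasa Rao (2026) split the error into three or more terms. These are bounded by Gronwall's lemma, Taylor's formula, and either a covariance formula for stochastic integrals or the moment inequality of M\'emin et al.\ (2001). The two papers on the multiplier then treat $\theta$ by a second argument with an auxiliary process. Here every upper bound comes from Lemma 2.1, whose only probabilistic input is the first moment of one increment. No covariance is computed and no random function is integrated against $G$.

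Several ingredients are classical. The Taylor bound for the bias is the usual one, and the sign argument in Lemma 2.1 is the standard way to extend a scalar inequality by duality. The truncation in Section 5 goes back to Kutoyants (1994). For fractional Brownian motion with $H>1/2$, the rate and limit law below are known from the papers cited above, where Wiener integrals allow any bounded kernel of compact support. Like [PR], we use Young integrals.

\section{Preliminaries}

Let $G=\{G_t,0\le t\le T\}$ be a centered Gaussian process with $\alpha$-H\"older paths, $0<\alpha\le1$, such that $G^*=\sup_t|G_t|$ is integrable. Only increments matter, so we take $G_0=0$. We observe the solution of
\begin{equation}
dX_t=\theta(t)X_t\,dt+\ve\,dG_t,\qquad X_0=x_0,\quad 0\le t\le T,
\end{equation}
where

\smallskip\noindent$(A_1)$ $|\theta(t)|\le L$ on $[0,T]$.

\smallskip\noindent
Put $x_t=x_0\exp(\int_0^t\theta)$ and $J(t)=x_t'=\theta(t)x_t$. The equation is linear, and its solution is
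\begin{equation}\label{sol}
X=x+\ve Z,\qquad Z_t=G_t+\int_0^t\theta(s)e^{\int_s^t\theta}\,G_s\,ds,
\end{equation}
since differentiation gives $(Z-G)'=\theta Z$. Thus $Z$ is a centered Gaussian process that does not depend on $\ve$, and
\begin{equation}\label{Z}
|Z_t|\le e^{LT}G^*,\qquad |(Z-G)'_t|\le Le^{LT}G^*.
\end{equation}

Let $K$ be a bounded kernel, let $A<0<B$, and let $k\ge0$ be an integer. Assume that

\smallskip\noindent$(A_2)$ $K$ vanishes outside $[A,B]$ and $\int K(u)\,du=1$;

\noindent$(A_3)$ $\int u^jK(u)\,du=0$ for $1\le j\le k$.

\smallskip\noindent
For a function or process $f$, write
$$D_hf(t)=\frac1h\int_0^TK\Big(\frac{s-t}{h}\Big)\,df(s).$$
The assumption of [PR] that these are Young integrals is taken to mean that $K$ has finite $q$-variation for some $q\ge1$ with $\alpha+1/q>1$. This covers all kernels of bounded variation and all H\"older kernels of order greater than $1-\alpha$.

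We use only the theorem that defines the integral (Young (1936)). {\it If $|w(u)-w(v)|\le M|u-v|^H$ on $[A,B]$ and $H+1/q>1$, then every partition $(u_i)$ of $[A,B]$ satisfies
\begin{equation}\label{young}
\Big|\sum_iK(u_i)\,[w(u_{i+1})-w(u_i)]\Big|\le C_{K,H}\,M,
\end{equation}
and the sums converge to $\int_A^BK\,dw$ as the mesh tends to zero.} For $H=1$, the case that gives the rate claimed in [PR], the bound \eqref{young} is the triangle inequality.

We measure the regularity of the noise by an exponent $H\in[\alpha,1]$ such that

\smallskip\noindent$(A_4)$ on each compact interval $I\subset(0,T)$, $\;E|G_s-G_r|\le M_I|s-r|^H$.

\smallskip\noindent
This is no restriction on $G$, because it always holds with $H=\alpha$. Indeed, the normal variables $(G_s-G_r)/|s-r|^\alpha$ are dominated by one finite random variable, so their variances are bounded. Fractional Brownian motion satisfies $(A_4)$ with its Hurst index. We call $G$ {\it Lipschitz in mean} if $(A_4)$ holds with $H=1$.

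For $\rho=k+\gamma$ with $0<\gamma\le1$, let $\Sigma_\rho$ be the class of $k$ times differentiable functions $g$ on $[0,T]$ with
$$|g|\le L,\qquad |g^{(k)}(s)-g^{(k)}(r)|\le L'|s-r|^\gamma,$$
where $L$ and $L'$ are fixed. If $\theta\in\Sigma_\rho$, then $J\in\Sigma_\rho$ with larger constants that do not depend on $\theta$. To see this, note that the Taylor polynomial of degree $k$ of $\theta$ at any point is bounded on $[0,T]$ by $L+L'T^\rho$. All norms on polynomials of degree at most $k$ are equivalent, so $\theta,\dots,\theta^{(k)}$ are uniformly bounded. Differentiating $x'=\theta x$ then bounds $x,\dots,x^{(k+1)}$, and Leibniz's rule for $J=\theta x$ gives the claim.

From now on $0<c\le t\le d<T$ and $I=[c/2,(d+T)/2]$, and $h$ is so small that $[c+hA,d+hB]\subset I$. Constants $C$ do not depend on $\ve,h,t,\theta$ or on the number $\delta$ below.

\head{Lemma 2.1:} {\it Assume $(A_2)$ and $(A_3)$. Let $g\in\Sigma_\rho$ and $H\in[\alpha,1]$, and let $F$ be any process with $\alpha$-H\"older paths such that
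$$E\Big|F_s-F_r-\int_r^sg\Big|\le\delta\,|s-r|^H,\qquad r,s\in I.$$
Then
$$E|D_hF(t)-g(t)|\le C(h^\rho+\delta h^{H-1}).$$
The term $h^\rho$ can be omitted if $g=0$.}

\head{Proof:} With $U_s=F_s-F_t-\int_t^sg$, we have
$$D_hF(t)=\int K(u)g(t+hu)\,du+D_hU(t).$$
Replacing $g$ by its Taylor polynomial of degree $k$ at $t$ changes the integral by at most $Ch^\rho$ and, by $(A_2)$ and $(A_3)$, turns it into $g(t)$.

Let $S=\sum_iK(u_i)(U_{t+hu_{i+1}}-U_{t+hu_i})$ and put $w(u)=E[\operatorname{sgn}(S)\,U_{t+hu}]$. Then $|w(u)-w(v)|\le\delta h^H|u-v|^H$, so \eqref{young} gives
$$E|S|=\sum_iK(u_i)[w(u_{i+1})-w(u_i)]\le C\delta h^H.$$
As the mesh tends to zero, $S/h\to D_hU(t)$ almost surely. Fatou's lemma completes the proof. \hfill$\Box$

\medskip
The next lemma is needed only for the ``only if'' statements.

\head{Lemma 2.2:} {\it Assume $(A_2)$. Let $h_n\to0$, and let $F^n$ be processes with $\alpha$-H\"older paths that converge uniformly to $G$ almost surely. If $E|D_{h_n}F^n(t)|\le M$ for all $n$ and all $t\in[c,d]$, then $E|G_s-G_r|\le M|s-r|$ on $[c,d]$.}

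\head{Proof:} Let $c\le r<s\le d$. For an $\alpha$-H\"older function $f$,
$$\frac1h\int_r^s[f(t+hu_{i+1})-f(t+hu_i)]\,dt=\int_{u_i}^{u_{i+1}}[f(s+hu)-f(r+hu)]\,du.$$
Multiply by $K(u_i)$, sum over $i$, and let the mesh tend to zero. Dominated convergence applies on the left by \eqref{young}, and on the right because $K$ is bounded with at most countably many discontinuities. Hence
$$\int_r^sD_hf(t)\,dt=\int K(u)[f(s+hu)-f(r+hu)]\,du.$$
For $f=F^n$ and $h=h_n$, the left side has mean absolute value at most $M(s-r)$, and the right side tends to $G_s-G_r$ almost surely. Apply Fatou's lemma. \hfill$\Box$

\section{Estimation of the Drift function}

Let $\Theta_k(L)=\Sigma_{k+1}$, so that the $k$-th derivative is Lipschitz. The derivative bounds of Section 2 show that $\Theta_{k+1}(L)\subset\Theta_k(L)$ after enlarging $L'$ in the latter class. Members of $\Theta_0(L)$ are Lipschitz, as the estimate (4.3) of [PR] requires. Boundedness alone could not suffice, since changing $\theta$ at one point leaves $X$ unchanged.

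For a bandwidth $h=\varphi_\ve\to0$, the estimator of $J(t)$, denoted $\widehat\theta_tX_t$ in [PR], is
$$\widehat J_t=D_hX(t).$$
Put
$$\mathcal R_\ve(\Theta)=\sup_{\theta\in\Theta}\sup_{c\le t\le d}E_\theta|\widehat J_t-J(t)|,\qquad \nu(h)=\sup_{c\le t\le d}E|D_hG(t)|.$$
Theorem 3.2 of [PR] asserts that $\mathcal R_\ve(\Theta_{k+1}(L))=O(\ve)$ for $h=\ve^{1/(k+1)}$, whatever $G$ may be.

\head{Counterexample:} Let $G$ be standard fractional Brownian motion with Hurst index $H\in(0,1)$. Take $\theta=0$, $K=\mathbf 1_{[-1/2,1/2]}$ and $k=1$. Then $J=0$ and
$$\widehat J_t=\ve\,\frac{G_{t+h/2}-G_{t-h/2}}{h},\qquad E|\widehat J_t-J(t)|=\sqrt{2/\pi}\;\ve h^{H-1}.$$
For $h=\ve^{1/2}$, the variable $\ve^{-1}(\widehat J_t-J(t))$ is normal with variance $\ve^{H-1}\to\infty$. This contradicts Theorems 3.2 and 3.3 of [PR]. For $h=\ve^{1/(1-H)}$ the risk is a positive constant. This contradicts Theorem 3.1 of [PR], which claims consistency for every bandwidth tending to zero.

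The error lies in equation (4.2) of [PR]. With $R$ the covariance of $G$, the expression $\iint f(r)f(s)R(r,s)\,dr\,ds$ used there is the variance of $\int f(s)G_s\,ds$, not of $\int f\,dG$.

\medskip
The corrected statements are as follows.

\head{Theorem 3.1:} {\it Assume $(A_1)$ and $(A_2)$, and let $h=\varphi_\ve\to0$. Then $\mathcal R_\ve(\Theta_0(L))\to0$ if and only if $\ve\nu(h)\to0$. Under $(A_4)$ it suffices that $\ve h^{H-1}\to0$. The convergence holds for every bandwidth tending to zero and every $[c,d]$ if and only if $G$ is Lipschitz in mean.}

\head{Theorem 3.2:} {\it Assume $(A_1)$--$(A_3)$, and let $\Theta$ be $\Theta_k(L)$ or $\Theta_{k+1}(L)$.

(a) If $(A_4)$ holds and $h=\ve^{1/(k+2-H)}$, then
\begin{equation}
\limsup_{\ve\to0}\;\ve^{-(k+1)/(k+2-H)}\,\mathcal R_\ve(\Theta)<\infty.
\end{equation}
In particular, if $G$ is Lipschitz in mean and $h=\ve^{1/(k+1)}$, then $\mathcal R_\ve(\Theta)=O(\ve)$.

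(b) Conversely, suppose that for every $[c,d]$ some bandwidth tending to zero gives $\mathcal R_\ve(\Theta)=O(\ve)$. Then $G$ is Lipschitz in mean.}

\head{Theorem 3.3:} {\it Assume $(A_1)$--$(A_3)$. Let $\theta\in\Theta_{k+1}(L)$, $0<H\le1$ and $h=\ve^{1/(k+2-H)}$, and put
$$m=\frac{J^{(k+1)}(t)}{(k+1)!}\int u^{k+1}K(u)\,du.$$
Then $h^{-(k+1)}(\widehat J_t-J(t))$ is exactly normal, with mean $m+O(h)$ and variance $v_h=h^{2-2H}\Var D_hZ(t)$. It converges in law to $N(m,v)$ if and only if $v_h\to v$. This happens in each of the following cases.

(a) $G$ is fractional Brownian motion of index $H<1$, and $v=\Var\int_A^BK\,dW^H$, where $W^H$ is a two-sided version of $G$.

(b) $G$ has continuously differentiable paths, $H=1$, and $v=\Var(G_t'+\theta(t)Z_t)$.}

\section{Proofs of Theorems 3.1--3.3}

\noindent{\bf Proof of Theorem 3.1:} By \eqref{sol} and \eqref{Z}, Lemma 2.1 applies to $F=X-\ve G$ and $g=J$, with $\rho=H=1$ and $\delta=C\ve$. It gives
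$$E|\widehat J_t-J(t)-\ve D_hG(t)|\le C(h+\ve).$$
Thus $|\mathcal R_\ve(\Theta_0(L))-\ve\nu(h)|\le C(h+\ve)$, which proves the first assertion. Under $(A_4)$, the lemma with $F=G$ and $g=0$ gives $\nu(h)\le Ch^{H-1}$. This proves the second assertion and the ``if'' part of the third.

If $G$ is not Lipschitz in mean, Lemma 2.2 with $F^n=G$ shows that, for some $[c,d]$, we have $\nu(h)\to\infty$ as $h\to0$. Choose $h_n\to0$ with $\nu(h_n)$ positive and strictly increasing. Set $\varphi_\ve=h_n$ when $\ve=1/\nu(h_n)$, and $\varphi_\ve=\ve$ otherwise. Then $\varphi_\ve\to0$ but $\ve\nu(\varphi_\ve)\not\to0$. \hfill$\Box$

\head{Proof of Theorem 3.2:} (a) By \eqref{sol}, \eqref{Z} and $(A_4)$,
$$E\Big|X_s-X_r-\int_r^sJ\Big|=\ve E|Z_s-Z_r|\le C\ve|s-r|^H,\qquad r,s\in I.$$
Lemma 2.1 gives $\mathcal R_\ve(\Theta)\le C(h^{k+1}+\ve h^{H-1})$. For the stated bandwidth, both terms equal $\ve^{(k+1)/(k+2-H)}$.

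(b) For $\theta=0$ the error is $\ve D_hG(t)$. Hence $\nu(\varphi_\ve)=O(1)$, and Lemma 2.2 applies with $F^n=G$. \hfill$\Box$

\head{Proof of Theorem 3.3:} Since $\ve h^{-(k+1)}=h^{1-H}$, equation \eqref{sol} gives
$$h^{-(k+1)}(\widehat J_t-J(t))=h^{-(k+1)}\int K(u)[J(t+hu)-J(t)]\,du+h^{1-H}D_hZ(t).$$
The first term is $m+O(h)$ by Taylor's formula and $(A_3)$. The second is centered normal, being an almost sure limit of centered normal Riemann sums. Centered normal laws converge exactly when their variances do, so the general assertion follows.

In case (a), \eqref{Z} gives $h^{1-H}|D_h(Z-G)(t)|\le Ch^{1-H}G^*\to0$. By self-similarity and stationarity of increments, $h^{1-H}D_hG(t)$ has the law of $\int_A^BK\,dW^H$. In case (b),
$$D_hZ(t)=\int K(u)Z'_{t+hu}\,du\longrightarrow Z_t'=G_t'+\theta(t)Z_t$$
almost surely. \hfill$\Box$

\head{Remarks:} (i) The limiting variance $R(t,t)$ stated in [PR] can be wrong even for smooth noise. Let $G_t=t\eta$ with $\eta$ standard normal, and let $\theta$ be constant. Then $Z_t'=\eta e^{\theta t}$, so $v=e^{2\theta t}$, which depends on $\theta$.

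(ii) In the setting of the counterexample, with $x_0\ne0$, no bandwidth tending to zero improves the rate in Theorem 3.2(a). The choice $\theta=0$ gives a risk of order $\ve h^{H-1}$, and the choice $\theta=L$ gives a bias of order $h^2$.

\section{Estimation of the Multiplier $\theta(\cdot)$}

Let $x_0>0$ and $\theta\in\Sigma_\rho$. Put $a=\frac12x_0e^{-LT}$ and $\Gamma=\{\inf_{0\le s\le T}X_s\ge a\}$. The estimator analysed in Section 5 of [PR] smooths $dX/X$ on $\Gamma$ and is zero elsewhere. (Its definition also contains time-dependent indicators, which the analysis there treats as equal to one on $\Gamma$. We do the same.) Up to a reflection of $K$, which preserves our assumptions, this estimator is
$$\widetilde\theta(t)=D_hF(t),\qquad F=\begin{cases}\log(X/x_0)&\text{on }\Gamma,\\ 0&\text{on }\Gamma^c.\end{cases}$$
For $\alpha>1/2$ the identification is the chain rule $d\log X=dX/X$. Our formula remains meaningful for $\alpha\le1/2$, when $\int dX/X$ need not exist as a Young integral.

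We check the hypothesis of Lemma 2.1 with $g=\theta$. Since $x_s\ge2a$, the bound \eqref{Z} and Markov's inequality give
$$P(\Gamma^c)\le P(\ve e^{LT}G^*>a)\le C\ve.$$
On $\Gamma$, the ratio $X/x=1+\ve Z/x$ stays in $[\frac12e^{-2LT},\infty)$, where the logarithm is Lipschitz. The function $1/x$ is bounded and Lipschitz, uniformly in $\theta$. Hence, on $\Gamma$, \eqref{Z} gives
$$\Big|F_s-F_r-\int_r^s\theta\Big|=\Big|\log\frac{X_s}{x_s}-\log\frac{X_r}{x_r}\Big|\le C\ve\big(|G_s-G_r|+G^*|s-r|\big).$$
On $\Gamma^c$ the left side is at most $L|s-r|$. Under $(A_4)$ its expectation is therefore at most $C\ve|s-r|^H$ for $r,s\in I$, and Lemma 2.1 yields
$$E|\widetilde\theta(t)-\theta(t)|\le C(h^\rho+\ve h^{H-1}).$$

For the converse, take $\theta=0$. Almost every sample point lies in $\Gamma$ for all small $\ve$, and then
$$x_0\ve^{-1}F=x_0\ve^{-1}\log(1+\ve G/x_0)\longrightarrow G$$
uniformly. If $\sup_{c\le t\le d}E|\widetilde\theta(t)|=O(\ve)$, Lemma 2.2 applies to these processes along any sequence $\ve_n\to0$. We have proved the following result.

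\head{Theorem 5.1:} {\it Let $x_0>0$, assume $(A_1)$--$(A_4)$, and let $h=\ve^{1/(\rho+1-H)}$. Then, for $0<c\le d<T$,
$$\limsup_{\ve\to0}\;\ve^{-\rho/(\rho+1-H)}\sup_{\theta\in\Sigma_\rho}\sup_{c\le t\le d}E_\theta|\widetilde\theta(t)-\theta(t)|<\infty.$$
With $h=\ve^{1/\rho}$, the maximal risk is $O(\ve)$ for every such $[c,d]$ if and only if $G$ is Lipschitz in mean.}

\medskip
The endpoints, which Theorem 5.1 of [PR] allows, must be excluded. For $G=0$ and $K=\mathbf 1_{[-1/2,1/2]}$ one has $\widetilde\theta(0)\to\theta(0)/2$.

\head{References:}
\begin{description}

\item Kutoyants, Yu. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.

\item Marie, N. (2019) Nonparametric estimation of the trend in reflected fractional SDE, arXiv:1907.09232.

\item M\'emin, J., Mishura, Y. and Valkeila, E. (2001) Inequalities for the moments of Wiener integrals with respect to a fractional Brownian motion, {\it Statist. Probab. Lett.}, {\bf 51}, 197--206.

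\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011a) Nonparametric estimation of trend for stochastic differential equations driven by fractional Brownian motion, {\it Stat. Inference Stoch. Process.}, {\bf 14}, 101--109.

\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011b) Nonparametric estimation of linear multiplier for fractional diffusion processes, {\it Stoch. Anal. Appl.}, {\bf 29}, 706--712.

\item Prakasa Rao, B.L.S. (2022) Nonparametric estimation of linear multiplier in SDEs driven by general Gaussian processes, arXiv:2209.02144. Journal version: {\it J. Nonparametr. Stat.}, {\bf 36} (2024), 981--993.

\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223.

\item Young, L.C. (1936) An inequality of the H\"older type, connected with Stieltjes integration, {\it Acta Math.}, {\bf 67}, 251--282.

\end{description}
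\end{document}
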